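# Finite-Range Gibbs Point Processes Which Crystallize.

Claude

*Autonomous unpublished manuscript*

**Abstract:** Can a translation-invariant interaction of finite range force the points of a Gibbs process in $\mathbb R^d$ onto a lattice? We show that it can in every dimension $d\ge3$, by means of two specially designed, anisotropic examples. The first is a mixture of finitely many species with a pair potential. The second has a single species and a purely repulsive potential involving at most four points at a time. For suitable parameters *every* stationary Gibbs process of either model is a crystal. Almost surely, nearly all points of one species in the first model, and a third of all points in the second, lie within a prescribed small distance of a single translate of $\mathbb Z^d$. Hence translation symmetry is spontaneously broken. Moreover no translation-equivariant construction from Poisson noise, such as a whole-space version of Kendall's perfect simulation algorithm, can produce a Gibbs process for these parameters. The proof finds plane rotators hidden in the positions of the points, and uses a variant of the two-type representation of the area-interaction process to couple them through pair forces. The problem remains open for a single species with a pair potential, and for the repulsive area-interaction process itself.

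KEYWORDS: CRYSTALLIZATION; GIBBS POINT PROCESS; TRANSLATION SYMMETRY BREAKING; AREA-INTERACTION POINT PROCESS; PLANE ROTATOR MODEL; PERFECT SIMULATION.

AMS 2020 SUBJECT CLASSIFICATION: 60G55, 60K35, 82B21, 82B26.

## 1: Crystals and Perfect Simulation.

Kendall (1998) constructs exact samples of attractive and repulsive area-interaction processes in a bounded window from a Poisson process $Z$ of space-time cylinders. He suggests that every Markov point process with bounded local energy can be treated in this way, and notes that at low intensity a percolation argument allows the window to be unbounded. These ideas were developed by Kendall & Møller (2000) and by Ferrari, Fernández & Garcia (2002).

In the attractive case something survives at all intensities. The upper bounding process converges monotonically, so a Gibbs process on the whole of $\mathbb R^d$ is still a translation-equivariant function of $Z$. Is the same true without attraction? The obstacle suggested by physics is that the points might freeze onto a lattice, since no equivariant function of Poisson noise can decide where to put the lattice. Whether a short-range interaction in the continuum can do this at positive temperature is an old problem: see the review of Blanc & Lewin (2015). Here we construct finite-range interactions in $\mathbb R^d$, $d\ge3$, which do. To our knowledge they are the first such examples.

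Phase transitions in the continuum go back to Ruelle's (1971) work on the mixture of Widom & Rowlinson (1970). Liquid-vapour transitions were established by Lebowitz, Mazel & Presutti (1999), using two- and four-body potentials. More recent results concern saturated interactions (Dereudre & Renaud-Chan, 2026), radial pair potentials with algebraic tails (OpenAI, 2026), and hard discs in the hyperbolic plane (Bowen, Michelen & Perkins, 2026). Bowen, Lyons, Radin & Winkler (2006) found a fluid-solid transition for certain planar molecules. These results do not produce positional order in Euclidean space, and in the plane such order is impossible for wide classes of potentials (Fröhlich & Pfister, 1981; Richthammer, 2007).

Positional order is known for the one-dimensional Coulomb gas (Kunz, 1974), and convexity arguments produce many kinds of order for suitable long-range interactions (Israel, 1979). Order has also been proved for models of solids which are built on a reference lattice (Heydenreich, Merkl & Rolles, 2014; Giuliani & Theil, 2022).

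Our starting point is simple. Suppose that the points come in pairs, a *core* $c$ and a *satellite* $s$, with $s$ confined to the unit cube $c+[0,1)^d$. If $s$ is uniform on this cube then its *phase*, $s$ modulo $\mathbb Z^d$, is uniform on the torus wherever $c$ may be. Let the cores decide which pairs interact, and let the energy be a periodic function of the difference between the satellites. This rule is translation-invariant. Given the cores, the phases form a plane rotator (XY) ferromagnet, and when the ferromagnet orders the satellites lie near a lattice.

Three things remain to be done.

1. Other points must be kept from disturbing the exact rotation symmetry of the phases.
2. For a pair potential, the coupling, which involves four points, must be produced by two-body forces. Here we use the fact that an area-interaction arises on integrating out a second, ideal species. By giving several ideal species interactions of both signs we cancel every term except the one we want.
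3. Order must be proved for every stationary Gibbs process, with no control over boundary conditions.

Several ingredients are borrowed. Long-range order for rotators carried by a fluid was studied by Romano & Zagrebnov (1998). Our estimate for diluted rotators follows Abbe et al. (2018) and Garban & Spencer (2022); Dario & Garban (2023) treat much stronger dilution. Generating many-body terms by summing over auxiliary variables is an old device for lattice models (Fisher, 1959), and the soft area-interactions which arise here are akin to the shot-noise weights of Van Lieshout & Molchanov (1998).

We use the following notation:

- $|x|$ is the supremum norm, $e_1,\dots,e_d$ are the coordinate vectors, and $U=[0,1)^d$;
- $\mathbb T=\mathbb R/\mathbb Z$ and $\mathbf e(t)=\exp(2\pi it)$;
- $\mathbb I[\,\cdot\,]$ is an indicator, and $\#(A)$ is the number of elements of $A$.

## 2: The Two Point Processes.

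Patterns are locally finite subsets of $\mathbb R^d$, and each point belongs to one of finitely many species. A *potential* $\Phi$ is a measurable translation-invariant function from non-empty finite patterns to $(-\infty,\infty]$. All our potentials have *finite range*: they vanish on patterns of sufficiently large diameter.

A point process $X$ is a *Gibbs process* for $\Phi$, with a given activity for each species, if two conditions hold. First, it is almost surely *admissible*, meaning that no subpattern has infinite potential. Second, for each bounded Borel set $B$, the law of $X\cap B$ given $X\setminus B$ has density proportional to
$$
Y\;\mapsto\;\prod_{x\in Y}(\text{activity of }x)\;\times\;\exp\Big(-\sum_{A\subseteq Y\cup(X\setminus B),\ A\cap Y\ne\emptyset}\Phi(A)\Big)\tag{1}
$$
with respect to independent unit-rate Poisson processes on $B$. We call (1) the *weight* of $Y$. A process is *stationary* if its law is invariant under all translations.

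We need three standard facts (Preston, 1976; Dereudre, 2019).

- If the conditional intensity is bounded then a stationary Gibbs process exists.
- A Gibbs process conditioned on a tail event of positive probability is again a Gibbs process.
- Expected sums over points can be computed by integrating against the conditional intensity (the Georgii-Nguyen-Zessin formula).

**Model I: a mixture with a pair potential.** Put $L=10$. The species are cores, satellites, and finitely many species of *mediators*. The mediator species are indexed by $\alpha=(y,j,\varphi,\sigma)$, where
$$
y\in\mathbb Z^d,\quad 2\le|y|\le2L,\qquad 1\le j\le d,\qquad\varphi\in\{\cos,\sin\},\qquad\sigma\in\{\pm1\}^4,\quad\sigma_1\sigma_2\sigma_3\sigma_4=1 .
$$
Cores have activity $1$, satellites have activity $\lambda\le1$, and each mediator species has activity $\beta$. The *window* of a core $c$ is $c+U$, and its *yard* is $c+(-2,3)^d$. Only pairs interact, and the Boltzmann factor $e^{-\Phi}$ equals $1$ except as follows.

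(Ia) For two cores it is $0$ if $|c-c'|<3$.

(Ib) For two satellites it is $0$ if $|s-s'|<2$.

(Ic) For a core and a satellite it is $\tau>1$ if the satellite is in the window, and $0$ if the satellite is elsewhere in the yard.

(Id) For a mediator of species $\alpha$ at $x$ and a core $c$ it is
$$1+\tfrac12\sigma_1\,\mathbb I[c\in x+U]+\tfrac12\sigma_3\,\mathbb I[c\in x+y+U].$$

(Ie) For a mediator of species $\alpha$ at $x$ and a satellite $s$ it is
$$1+\tfrac12\varphi\big(2\pi(s_j-x_j)\big)\Big(\sigma_2\,\mathbb I[s\in x+2U]+\sigma_4\,\mathbb I[s\in x+y+2U]\Big).$$

Apart from its hard cores the potential is bounded. It is stable, since each mediator interacts with at most four points and each satellite lies in at most one window. A *molecule* is a core together with a satellite in its window.

**Model II: one species, purely repulsive.** Put $R=40d$ and $L=R^2$, and let the activity be $\lambda$. A *molecule* is now any pair of distinct points $(c,s)$ with $s\in c+U$; we call $c$ its core and $s$ its satellite. Points belonging to no molecule are *free*. The potential is the sum of the following non-negative contributions.

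(IIa) A pair of points at distance less than $R$ contributes $+\infty$, unless it is a molecule.

(IIb) A molecule $(c,s)$ and a third point $x$ contribute $+\infty$ if $|x-c|<R+1$.

(IIc) Two disjoint molecules $(c,s)$ and $(c',s')$ contribute $+\infty$ if $|c-c'|<R+2$. If $R+2\le|c-c'|\le2L$ they contribute
$$\beta\sum_{j=1}^d\big(1-\cos2\pi(s_j-s_j')\big).$$

The conditional intensity of Model II is at most $\lambda$, and decreases when points are added. So Kendall's algorithm for repulsive processes applies in every bounded window, and also in the whole space when $\lambda$ is small.

We can now state the results. A *lattice position* for a stationary process $X$ is a tail-measurable random variable $a(X)\in\mathbb T^d$ such that $a(X+u)=a(X)+u$ for all $u\in\mathbb R^d$. Proportions of points are lower limits of the proportions in $[-t,t]^d$ as $t\to\infty$. For comparison, the $\varepsilon$-neighbourhood of $\mathbb Z^d$ occupies a proportion $(2\varepsilon)^d$ of space.

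**Theorem 1:**

*Let $d\ge3$ and $0<\varepsilon<1/4$. There are $\beta$ and $\lambda$ such that the following holds for all sufficiently large $\tau$. Model I has stationary Gibbs processes, and each of them has a lattice position $a$. Almost surely the satellites have positive density, and a proportion at least $1-\varepsilon$ of them lie within distance $\varepsilon$ of $a+\mathbb Z^d$.*

**Theorem 2:**

*Let $d\ge3$ and $0<\varepsilon<1/4$. There is $\beta$ such that the following holds for all sufficiently large $\lambda$. Model II has stationary Gibbs processes, and each of them has a lattice position $a$. Almost surely a proportion at least $1/3$ of all points lie within distance $\varepsilon$ of $a+\mathbb Z^d$.*

A linear change of coordinates replaces $\mathbb Z^d$ by any other lattice.

**Corollary 3:**

*For either model, with parameters as in the theorems:*

(a) *there is a Gibbs process whose law is invariant under translation by $u$ if and only if $u\in\mathbb Z^d$;*

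(b) *no stationary Gibbs process is mixing;*

(c) *no measurable translation-equivariant function of a stationary marked Poisson process on $\mathbb R^d$, such as Kendall's cylinder process, is a Gibbs process.*

*Proof.* Under a stationary law $a$ is uniform on $\mathbb T^d$. Condition on the tail event that $a$ lies in the image of $(-\frac14,\frac14)^d$. The result is Gibbs and $\mathbb Z^d$-invariant, and its law of $a$ is changed by every other translation. This proves (a).

The variable $\mathbf e(a_1)$ has mean zero and modulus one, and is unchanged by all integer translations. This proves (b). Finally (c) follows from (b), because an equivariant function of a stationary marked Poisson process is stationary and mixing. ∎

## 3: The Hidden Rotators.

We begin by removing the mediators from Model I. Let $\Lambda(u)=\prod_i\max(1-|u_i|,0)$, and put
$$
J(u)=\sum_{y\in\mathbb Z^d,\ 2\le|y|\le2L}\Lambda(u-y).
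$$
The integer translates of $\Lambda$ sum to one. Hence $0\le J\le1$, with $J(u)=1$ for $2\le|u|\le2L$, and $J(u)=0$ if $u=0$ or $|u|\ge2L+1$.

The *reduced potential* on cores and satellites consists of (Ia), (Ib) and (Ic), together with the term
$$
-\beta J(c-c')\sum_{j=1}^d\cos2\pi(s_j-s_j')\tag{2}
$$
for each unordered pair of molecules. Because of the hard cores its conditional intensity is bounded.

**Proposition 4:**

*The cores and satellites of a Gibbs process for Model I form a Gibbs process for the reduced potential. Conversely, every stationary Gibbs process for the reduced potential extends to a stationary Gibbs process for Model I.*

*Proof.* Let $X$ be an admissible pattern of cores and satellites. Let $q_\alpha(x)$ be the product of the Boltzmann factors between $X$ and a mediator of species $\alpha$ at $x$. Define
$$
\begin{aligned}
G_1&=\sum_{\text{cores}}\mathbb I[c\in x+U], &G_2&=\sum_{\text{satellites}}\varphi(2\pi(s_j-x_j))\,\mathbb I[s\in x+2U],\\
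G_3&=\sum_{\text{cores}}\mathbb I[c\in x+y+U],\quad &G_4&=\sum_{\text{satellites}}\varphi(2\pi(s_j-x_j))\,\mathbb I[s\in x+y+2U].
\end{aligned}
$$
By (Ia) and (Ib) each sum has at most one non-zero term. Since $|y|\ge2$, no point contributes to two of the sums. Therefore $q_\alpha(x)=\prod_{i=1}^4(1+\frac12\sigma_iG_i)$.

Any product of one, two or three of the $\sigma_i$ sums to zero over the eight permitted sign vectors. So
$$
\sum_\sigma\big(q_\alpha(x)-1\big)=\tfrac12\,G_1G_2G_3G_4 .
$$
If a core $c$ lies in $x+U$, then $x+2U$ contains its window and is contained in its yard. By (Ic), the only satellite which can then contribute to $G_2$ is one in that window. The same applies to $G_3$ and $G_4$. Summing over $\varphi$ we obtain
$$
\sum_{\varphi,\sigma}\big(q_\alpha(x)-1\big)=\tfrac12\sum_{(c,s),(c',s')}\mathbb I[c\in x+U]\;\mathbb I[c'\in x+y+U]\,\cos2\pi(s_j-s_j'),\tag{3}
$$
where the sum is over ordered pairs of molecules. The integral over $x$ of the two indicators is $\Lambda(c'-c-y)$.

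Given a bounded set $B$, let $B^+$ be a box containing everything within interaction range of $B$. Condition on $X\setminus B$ and on the mediators outside $B^+$. Integrating out the mediators in $B^+$ multiplies the weight of $X\cap B$ by a constant times
$$
\exp\Big(\beta\int_{B^+}\sum_\alpha\big(q_\alpha(x)-1\big)\,dx\Big).
$$
By (3), the part of the exponent which depends on $X\cap B$ is minus the sum of the relevant terms (2). This proves the first assertion.

For the converse, given $X$, add independent Poisson processes of mediators with intensities $\beta q_\alpha$. Given $X\setminus B$, those outside $B^+$ are independent of $X\cap B$. By the same calculation, $X\cap B$ and the mediators in $B^+$ have the conditional law prescribed by Model I. Conditioning further on the mediators in $B^+\setminus B$ gives (1). ∎

From now on Model I means the reduced model. For Model II put $J(u)=\mathbb I[|u|\le2L]$.

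In either model the *phase* of a molecule $(c,s)$ is $\theta_c=s \bmod\mathbb Z^d\in\mathbb T^d$. The *frame* of a pattern records the cores of its molecules and all points which belong to no molecule. From here on the word core refers only to the core of a molecule.

**Proposition 5:**

*In an admissible pattern of either model, distinct molecules are disjoint and their cores are at least $3$ apart. Let $X$ be a Gibbs process and $B$ a bounded Borel set. Condition on the frame and on the phases $\theta_c$ with $c\notin B$. Then the phases $\theta_c$ with $c\in B$ have density, with respect to Haar measure, proportional to*
$$
\prod_{j=1}^d\exp\Big(\beta\sum_{\{c,c'\}\cap B\ne\emptyset}J(c-c')\cos2\pi(\theta_{c,j}-\theta_{c',j})\Big).\tag{4}
$$

*Proof.* The point to check is that the satellites of molecules can be moved independently within their cubes $c+U$, without changing the frame or any term of the potential except the cosines.

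In Model I, (Ib) allows at most one satellite in each window. By (Ia) each window is disjoint from the yard of every other point of the core species. Thus all other satellites lie outside the yard of a molecule. They are therefore at distance at least $2$ from every point of its window, and (Ia), (Ib), (Ic) are unaffected by the move.

In Model II, (IIb) puts every point outside a molecule $(c,s)$ at distance at least $R+1$ from $c$, and so at distance more than $R$ from $s$. Hence molecules are disjoint. In the frame of an admissible pattern,

- free points are at least $R$ apart;
- free points are at least $R+1$ from cores;
- cores are at least $R+2$ apart.

Conversely, attach arbitrary satellites to such a frame. Each satellite is then more than $R+1$ from all other cores, and more than $R$ from all free points and other satellites. So no new molecule is formed, and the pattern is admissible.

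Now apply (1) in a box containing $B+U$. The Poisson reference measure is a multiple of $\sum_n\frac1{n!}\,dx_1\cdots dx_n$ for each species, and the decomposition into molecules is unique. Under our conditioning the satellites in question therefore have Lebesgue measure on $\prod_c(c+U)$ as reference measure. Reduction modulo $\mathbb Z^d$ is a bijection from $c+U$ to $\mathbb T^d$ which carries Lebesgue measure to Haar measure. This gives (4). ∎

Next we show that molecules are plentiful. The *cells* are the cubes $B_b=Lb+[0,L)^d$, for $b\in\mathbb Z^d$. Note that $J(c-c')=1$ for cores in adjacent cells.

**Proposition 6:**

*Fix $\beta$ and $\delta>0$. The following probability bounds hold conditionally on the pattern outside a given cell.*

(a) *In Model I, for any fixed $\lambda\in(0,1]$ and all large $\tau$, the cell contains a molecule with probability at least $1-\delta$.*

(b) *In Model II, for all large $\lambda$, the cell contains at least $0.8R^d$ molecules with probability at least $1-\delta$. It never contains more than $2R^d$ points.*

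*Proof.* We may take $b=0$. Since cores are separated, the total cosine energy involving any one molecule is bounded. Below, $\kappa>0$ denotes a constant depending only on $d$ and $\beta$.

(a) Condition on the pattern outside $B'=[1,9)^d$. Any molecule meeting $B'$ is contained in the cell. A pattern in $B'$ for which there is no such molecule has weight at most $1$.

Now consider patterns in $B'$ consisting of a single molecule with its core in $[4,5)^d$. They are admissible whatever lies outside $B'$, and they contribute at least $\kappa\lambda\tau$ to the normalizing constant. So the probability of failure is at most $1/(\kappa\lambda\tau)$.

(b) Call each molecule and each free point a *unit*. Points of different units are at least $R$ apart. The cell is a union of $R^d$ half-open cubes of side $R$, each of which meets at most one unit. So if the cell contains $m$ whole molecules then
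$$
\#(X\cap B_0)\le R^d+m\le2R^d.\tag{5}
$$

Put $n_0=(R-4)^d$, so that $n_0\ge0.9R^d$. Consider patterns in the cell consisting of $n_0$ molecules, with one core in each of the cubes
$$
(R+2,\dots,R+2)+(R+3)i+U,\qquad i\in\{0,\dots,R-5\}^d .
$$
These cores are at least $R+2$ from each other and from the complement of the cell. The patterns are therefore admissible whatever lies outside, and contribute at least $\kappa\lambda^{2n_0}$ to the normalizing constant.

For $\lambda\ge1$, a pattern with fewer than $2n_0$ points has weight at most $\lambda^{2n_0-1}$. So with probability at least $1-1/(\kappa\lambda)$ the cell contains at least $1.8R^d$ points, and then (5) gives $m\ge0.8R^d$. ∎

## 4: Long-Range Order.

Consider rotators $\theta_v\in\mathbb T$ on the vertices of a finite graph. Given a twist $\omega_e\in\mathbb T$ for each oriented edge $e=(v,w)$, write $\langle\cdot\rangle_\omega$ for the mean under the weight
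$$
\prod_{e=(v,w)}\exp\big(\beta\cos2\pi(\theta_v-\theta_w-\omega_e)\big).
$$
Write $\langle\cdot\rangle$ when $\omega=0$. We use three published results.

(i) (Ginibre, 1970.) Under $\langle\cdot\rangle$, any two functions of the form $\cos2\pi(m\cdot\theta)$, with $m$ an integer vector, have non-negative covariance.

(ii) (Messager, Miracle-Solé & Pfister, 1978.) For all $\omega$, $v$ and $w$,
$$|\langle\mathbf e(\theta_v-\theta_w)\rangle_\omega|\le\langle\cos2\pi(\theta_v-\theta_w)\rangle .$$

(iii) (Benjamini, Pemantle & Peres, 1998.) There is a random infinite path from the origin in $\mathbb Z^3$, with steps in the positive coordinate directions, such that two independent copies share at least $k$ edges with probability at most $C\rho^k$. Here $C<\infty$ and $\rho<1$ are constants.

Call a function on a torus *positive-definite* if it is a cosine series with non-negative summable coefficients. This class contains $\exp(u\cos2\pi(\theta_v-\theta_w))$ for $u\ge0$, and is closed under products. By (i), if $F>0$ is positive-definite and $f=\cos2\pi(\theta_v-\theta_w)$, then
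$$
\langle fF\rangle/\langle F\rangle\ \ge\ \langle f\rangle .\tag{6}
$$
In particular $\langle f\rangle$ increases when edges are added.

The next proposition is the argument of Abbe et al. (2018) and Garban & Spencer (2022), with dilution included.

**Proposition 7:**

*Let $d\ge3$ and $\eta>0$. The following holds for all sufficiently large $\beta$ and all $p$ sufficiently close to $1$. Let $z=e_i$, or $z=2ne_i$ with $n\ge1$, and let $D=\{0,\dots,|z|\}^d$. Retain each nearest-neighbour edge of $D$ independently with probability $p$. Then the rotators on the retained graph satisfy*
$$
\mathbb E\,\langle\cos2\pi(\theta_0-\theta_z)\rangle\ \ge\ 1-\eta .
$$

*Proof.* We first construct a random self-avoiding path $\gamma$ from $0$ to $z$ in $D$. For $z=e_i$ take the single edge.

For $z=2ne_i$, stop the path of (iii) when one of its coordinates first equals $n$. Some coordinate is the first to do so with probability at least $1/3$. Condition on this event, and embed $\mathbb Z^3$ in $\mathbb Z^d$ so that this coordinate becomes the $i$th. Complete the path by its mirror image in the hyperplane $x_i=n$.

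Two independent copies $\gamma,\gamma'$ traverse their common edges in the same direction. They share at least $2k$ edges with probability at most $9C\rho^k$. Consequently
$$
\mathbb E\,t^{\#(\gamma\cap\gamma')}\to1\quad\text{as }t\downarrow1,\text{ uniformly in }z.\tag{7}
$$

Let $\theta_v^*$ be independent uniform rotators. Let $\xi_e$ be independent, with density proportional to $\exp(\beta\cos2\pi\xi)$, and put $r=\mathbb E\,\mathbf e(\xi_e)$. This is real and positive, and tends to $1$ as $\beta\to\infty$.

Suppose that we observe the retained edges $e=(v,w)$ and the values $\omega_e=\theta^*_v-\theta^*_w+\xi_e$ on them. By Bayes' formula, the conditional mean of $\mathbf e(\theta_0^*-\theta_z^*)$ is $P=\langle\mathbf e(\theta_0-\theta_z)\rangle_\omega$. Now form the statistic
$$
T=\mathbb E_\gamma\prod_{e\in\gamma}\frac{\mathbb I[e\text{ retained}]\;\mathbf e(\omega_e)}{pr},
$$
where only $\gamma$ is averaged, and the sign of $\omega_e$ follows the direction of travel.

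The $\theta^*$ telescope along the path, so that $\mathbb E\big[T\,\overline{\mathbf e(\theta_0^*-\theta_z^*)}\big]=1$. Since $T$ is a function of the observations, this says that $\mathbb E[T\overline P]=1$. Independence also gives
$$\mathbb E|T|^2=\mathbb E\,(pr^2)^{-\#(\gamma\cap\gamma')}.$$
By (ii) and the Cauchy-Schwarz inequality,
$$
\mathbb E\,\langle\cos2\pi(\theta_0-\theta_z)\rangle\ \ge\ \mathbb E|P|\ \ge\ \mathbb E|P|^2\ \ge\ 1/\mathbb E|T|^2 .
$$
The result follows from (7). ∎

Proposition 7 has no boundary condition, whereas (4) has an unknown one, and a boundary condition can twist the phases. We remove it by testing many translates of $D$ at once, so that its cost becomes negligible.

Fix $\eta>0$, and take $\beta$ and $p<1$ as in Proposition 7. Choose $\delta\le1/20$ with $(1-\delta^{1/(2d)})^2\ge p$. Take $\tau$ (in Model I) or $\lambda$ (in Model II) as in Proposition 6.

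Fix a coordinate $j$. Let $\psi_b$ be the average of $\mathbf e(\theta_{c,j})$ over the cores in the cell $B_b$, with $\psi_b=0$ if there are none.

**Proposition 8:**

*With these parameters, every Gibbs process of either model whose law is invariant under $L\mathbb Z^d$ satisfies*
$$
\mathbb E\,\mathrm{Re}\big(\psi_0\overline{\psi_z}\big)\ \ge\ 1-9d^2\eta\qquad\text{for all }z\in\mathbb Z^d .
$$

*Proof.* Since $L$ is an integer, the field $(\psi_b)$ is stationary. We drop the index $j$. Suppose first that $z$ and $D$ are as in Proposition 7, and put $\ell=\#(D)$.

*Step 1: the comparison quantity.* Call a cell *occupied* if it contains a core. In each occupied cell choose a *representative* core, uniformly and independently, and add these choices to the frame. This does not affect (4).

Let $H$ be the subgraph of $D$ induced by the occupied cells, and let $g=\langle\cos2\pi(\theta_0-\theta_z)\rangle$ for rotators on $H$. If $0$ and $z$ are not connected in $H$ we put $g=0$.

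By Proposition 6, the occupied cells dominate independent site percolation with parameter $1-\delta$. Realize the latter by giving each site $2d$ half-edges, each present independently with probability $1-\delta^{1/(2d)}$, and declaring a site open if one of its half-edges is present. The edges with both halves present form a bond percolation with parameter at least $p$, and their endpoints are open. Proposition 7 and monotonicity in the edges give
$$
\mathbb E\,g\ge1-\eta.\tag{8}
$$

Let $f$ be the cosine of $2\pi$ times the phase difference between the representatives of cells $0$ and $z$, if these cells are connected in $H$. Let $f=0$ otherwise. We shall prove that $\mathbb Ef\ge\mathbb Eg$.

*Step 2: a penalty which preserves positive-definiteness.* Let $0<u\le\min(\beta,\frac12)$ and $0<h\le(u/2)^\ell$. When $0$ and $z$ are connected in $H$, choose a self-avoiding path between them by a fixed rule. Let $t_1,\dots,t_k$, with $k\le\ell$, be the increments of the phases of the representatives along this path, and put
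$$
\tilde f=f\prod_{m=1}^k\exp(-u\cos2\pi t_m).
$$
Otherwise put $\tilde f=0$. Then $|\tilde f-f|\le\zeta$, where $\zeta=e^{u\ell}-1$, and $h|\tilde f|\le\frac12$. Moreover
$$
(1-h\tilde f)\prod_m\exp(u\cos2\pi t_m)=\prod_m\exp(u\cos2\pi t_m)-h\cos2\pi(t_1+\dots+t_k).\tag{9}
$$
The Fourier coefficients of $\exp(u\cos2\pi t)$ are non-negative, and those at $\pm1$ are at least $u/2$. So the product on the right has coefficients at least $(u/2)^\ell$ at $\pm(1,\dots,1)$. Hence (9) is positive-definite.

*Step 3: many penalties at once.* Tile a large box by $n^d$ disjoint translates $D_1,D_2,\dots$ of $D$, with corresponding $H_i,g_i,f_i,\tilde f_i$. Let $B$ be the union of the cells indexed by this box. Given the frame, let $\nu$ be the law of the phases in $B$ obtained by deleting from (4) the pairs which have a core outside $B$.

Consider the weight of $\nu$ multiplied by $\prod_{l<i}(1-h\tilde f_l)$. It equals the rotator weight of $H_i$ times a strictly positive, positive-definite function. Indeed the paths chosen in $D_1,\dots,D_{i-1}$ share no edges with each other or with $H_i$. Each of their edges has coupling $\beta\ge u$, so each penalty can be absorbed as in (9). All the remaining factors are positive-definite.

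By (6), the mean of $f_i$ under this weight is at least $g_i$. So the mean of $\tilde f_i$ is at least $g_i-\zeta$. Introducing the penalties one at a time, we find that
$$
\int\prod_i(1-h\tilde f_i)\,d\nu\ \le\ \exp\Big(-h\sum_i(g_i-\zeta)\Big).
$$

Only $O(n^{d-1})$ pairs were deleted from (4), since cores are separated and $J$ has bounded support. So the true conditional law has density at most $\exp(C'n^{d-1})$ with respect to $\nu$, where $C'$ does not depend on $n$ or on the conditioning. Apply Jensen's inequality to that law, take expectations, and use invariance. This gives
$$
n^d\,\mathbb E\log(1-h\tilde f)\ \le\ C'n^{d-1}-hn^d(\mathbb Eg-\zeta).
$$
Divide by $hn^d$, and let $n\to\infty$, then $h\to0$, then $u\to0$. The result is $\mathbb Ef\ge\mathbb Eg$.

*Step 4: all displacements.* By (8), $0$ and $z$ are connected in $H$ with probability at least $1-\eta$. Averaging over the representatives therefore gives
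$$\mathbb E\,\mathrm{Re}(\psi_0\overline{\psi_z})\ge\mathbb Ef-\eta\ge1-2\eta .$$
It follows that $\mathbb E|\psi_0|^2\ge1-2\eta$ and $\mathbb E|\psi_0-\psi_z|^2\le4\eta$.

A general $z\in\mathbb Z^d$ is a sum of at most $2d$ vectors of the forms $\pm e_i$ and $\pm2ne_i$. The triangle inequality in $L^2$ gives $\mathbb E|\psi_0-\psi_z|^2\le16d^2\eta$. Hence
$$
\mathbb E\,\mathrm{Re}(\psi_0\overline{\psi_z})=\mathbb E|\psi_0|^2-\tfrac12\mathbb E|\psi_0-\psi_z|^2\ \ge\ 1-2\eta-8d^2\eta\ \ge\ 1-9d^2\eta.\qquad∎
$$

*Proof of Theorems 1 and 2.* Stationary Gibbs processes exist because the conditional intensities are bounded, and Proposition 4 restores the mediators in Model I. By the same proposition it suffices to prove the remaining assertions for the reduced model.

Choose $\eta$ so that
$$
9d^3L^d\eta\ \le\ \tfrac14\varepsilon\,(1-\cos2\pi\varepsilon).
$$
In Model I put $\lambda=\varepsilon/(4L^d)$. Choose the other parameters as for Proposition 8. Let $X$ be any Gibbs process whose law is invariant under $L\mathbb Z^d$.

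Write $\mathrm{Av}_b$ for the limit of averages over $b\in\{-n,\dots,n\}^d$. Let $N_b\le L^d$ be the number of cores in $B_b$. By the ergodic theorem the following limits exist almost surely:
$$
N=\mathrm{Av}_b\,N_b,\qquad S_j=\mathrm{Av}_b\sum_{c\in B_b}\mathbf e(\theta_{c,j}),\qquad M_j=\mathrm{Av}_b\,\psi_b .
$$
Here $\psi_b$ is formed from coordinate $j$.

Proposition 8 gives $\mathbb E|M_j|\ge\mathbb E|M_j|^2\ge1-9d^2\eta$. Choose $w$ of modulus one with $M_j\overline w=|M_j|$. Since $1-\mathrm{Re}(\psi_b\overline w)\ge0$,
$$
N-|S_j|\ \le\ N-\mathrm{Re}(S_j\overline w)\ =\ \mathrm{Av}_b\,N_b\big(1-\mathrm{Re}(\psi_b\overline w)\big)\ \le\ L^d(1-|M_j|).
$$
Put $\Delta=\sum_j(N-|S_j|)$. Using also Proposition 6, we obtain
$$
\mathbb E\Delta\le\tfrac14\varepsilon(1-\cos2\pi\varepsilon),\qquad\mathbb EN\ge\begin{cases}0.95&\text{in Model I},\\0.76R^d&\text{in Model II}.\end{cases}\tag{10}
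$$

In Model I, let $V$ be the limiting number per cell of satellites which belong to no molecule. The conditional intensity of a satellite outside all windows is at most $\lambda$. So
$$
\mathbb EV\le\lambda L^d=\varepsilon/4.\tag{11}
$$

The bounds (10) and (11) in fact hold almost surely. For $\Delta$, $N$ and $V$ are tail-measurable and invariant under $L\mathbb Z^d$. If one of them violated its bound with positive probability, then conditioning on that event would give an invariant Gibbs process contradicting (10) or (11).

In particular $|S_j|\ge N-\Delta>0$, so we may define $a_j\in\mathbb T$ by $S_j=|S_j|\,\mathbf e(a_j)$. Translating the pattern by $u$ multiplies $S_j$ by $\mathbf e(u_j)$, because the cores near the boundary of a large cube make a negligible contribution. Thus $a$ is a lattice position. By its definition,
$$
\Delta=\mathrm{Av}_b\sum_{c\in B_b}\sum_{j=1}^d\big(1-\cos2\pi(\theta_{c,j}-a_j)\big).
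$$
A molecule whose satellite is further than $\varepsilon$ from $a+\mathbb Z^d$ contributes at least $1-\cos2\pi\varepsilon$ to this sum. On average there are therefore at most $\varepsilon/4$ such molecules per cell.

In Model I there are at least $0.95$ satellites per cell, of which at most $\varepsilon/4+V\le\varepsilon/2$ are further than $\varepsilon$ from the lattice. This proves Theorem 1.

In Model II at least $0.76R^d-1\ge\frac23R^d$ points per cell lie within $\varepsilon$ of the lattice, while no cell contains more than $2R^d$ points. This proves Theorem 2. ∎

## 5: Conclusion.

Finite-range interactions can crystallize in three or more dimensions. In particular Model II passes, as its activity increases, from a process which Kendall's construction simulates throughout space to one which no equivariant use of Poisson noise can produce. Several questions remain.

(a) Does some single-species pair potential of finite range crystallize, or some repulsive area-interaction process? We have not proved this. Proposition 5 requires the coupling between two satellites to vanish when either loses its core, and a direct pair force between them cannot do that. Model I achieves it by cancellation among mediator species, and Model II by a four-body term.

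(b) Is the order stable under small perturbations of the potential? Because the windows have side exactly one, our models possess an exact symmetry which ordinary solids lack: all phases can be rotated while the cores stay fixed. The proof depends on this. A general perturbation would subject the rotators to weak external fields determined by the frame.

(c) Is there an isotropic example? The orientation of the lattice would then also have to be chosen spontaneously. The rotation group is not abelian, so inequality (i) would not apply.

(d) In our crystals most lattice sites are vacant, and we make no claim that the cores are near the lattice. Can a pair potential give almost complete occupation?

(e) Suppose that the lattice position $a$ is supplied in advance, which removes the obstruction in Corollary 3(c). Can a bounded piece of the infinite crystal then be simulated perfectly?
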